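\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Ac}{\mathbb{A}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tY}{\tilde{Y}}

\begin{document}
\title{Order-sharp $L^p$ risk bounds for Markov mimics of controlled jump processes and drift-controlled diffusions}
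\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control can be replaced by a feedback in time and state, its Markov mimic, without changing the state-action marginals or the expected cost. We determine how much this can increase the $L^p$ norm, $1<p<\infty$, of a non-negative accumulated cost. Up to constants depending only on $p$, the worst factor is $\kappa^{1-1/p}$, with $\kappa$ as follows. For jump processes on $n$ states with bounded rates, $\kappa=2^n$, however large the rate bound and the horizon. If the data and the marginals are also independent of time, $\kappa=n$. On a horizon $T$, $\kappa=1+\sqrt{\lambda T}$ for jump processes on Polish spaces with rates at most $\lambda$, and for diffusions with Lipschitz coefficients in which the control adds a drift of size at most $\sqrt\lambda$ to the noise. For risk functions comparable to an $L^p$ norm, these are the worst-case prices of ignoring the running cost under constraints on the marginals. The proofs compare hitting probabilities, and include a version of Sonin's barrier theorem with the optimal order of growth.
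\end{abstract}

\section{Introduction}

Let $x$ be a process on a state space $\XX$, driven by a relaxed control $\pi$ on an action space $\Ac$. Isoh\"at\"al\"a and Haskell \cite{IH} study problems of the form
\begin{equation}\label{eq:problem}
\inf_{\pi:\ \mu^\pi\in K}\rho(Y^\pi),\qquad
Y^\pi:=\int_0^T\!\!\int_\Ac c(x_t,a,t)\,\pi_t(\D a)\,\D t .
\end{equation}
Here $c\ge0$ is a cost rate, $\rho$ is a law invariant risk function, and $K$ constrains the curve $\mu^\pi=(\mu^\pi_t)$ of state-action marginals. They show that it suffices to use feedbacks in time, state and running cost.

When $\rho$ is the expectation, the running cost is not needed. One conditions $\mu^\pi_t$ on the state and uses the result as a feedback. This \emph{Markov mimic} has the same marginals as $\pi$, so it satisfies the same constraints and has the same mean cost. If $K$ prescribes the marginals, it is the only admissible feedback in time and state.

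The marginals are only a projection of the joint state-cost distributions of \cite{IH}, and controls with the same projection can have different risks. We ask where the Markov control lies among them: \emph{how much riskier can the mimic be than the control it replaces?} The mimic forgets who has already paid, so it can charge a few trajectories many times where the original charged every trajectory once. It is not evident that this effect is bounded, even on a fixed finite state space.

\subsection{Related literature}

\paragraph*{Markov mimics}
The construction goes back to Derman and Strauch \cite{DS} in discrete time and to Gy\"ongy \cite{Gy} for It\^o processes. Controlled martingale problems are treated in \cite{BB,KS,ABG}. These results preserve marginals. To preserve the law of a running functional, one adds it to the state \cite{BS,IH}. Beiglb\"ock, Friz and Sturm \cite{BFS} showed by example that passing to the local volatility model can increase the expectation of a convex function of realized variance. We know of no earlier bounds of optimal order for the risk added by mimicking.

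\paragraph*{Comparison with independent variables}
If non-negative summands are replaced by independent ones with the same laws, the $L^p$ norm of the sum grows by at most a constant depending on $p$; see de la Pe\~na \cite{dlP}. The probability of a union of events falls by at most a factor $\E/(\E-1)$, a basic case of the correlation gap \cite{ADSY}. A Markov mimic retains more of the original dependence, yet we shall see that it admits no universal constant in either comparison.

\paragraph*{Barriers and heat exchange}
The closest work in method is that of Sonin \cite{So87,So08}. He proved that if a bounded martingale takes a bounded number of values at each time, then every interval contains a deterministic sequence, a \emph{barrier}, whose expected number of crossings is finite. Lemma~\ref{lem:barrier} is a quantitative form of this theorem. We are not aware of an earlier determination of its order of growth. Sonin also describes Markov chains as liquids mixed in vessels, and Komisarski \cite{Ko} relates products of conditional expectations to heat exchange. Our exponential example combines this picture with a recursion modeled on Bennett's reversible pebbling \cite{Be}, and we analyze it by the cutset argument of Nash-Williams \cite{NW}.

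\subsection{Contributions}

For jump processes with bounded rates and for drift-controlled diffusions, as specified in Assumption~\ref{as:model}, we obtain the following.
(\emph{i}) We bound the factor by which the mimic can underestimate a hitting probability. It is $O(1+\sqrt{\lambda T})$ in any dimension, and $O(2^n)$ on $n$ states.
(\emph{ii}) We convert these into bounds on the $L^p$ norm and the conditional value-at-risk of the cost.
(\emph{iii}) We show that the $L^p$ bounds have the optimal order, and that $2^n$ is replaced by $n$ when data and marginals are stationary. The exponential loss is therefore caused by time dependence.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the results and proves the upper bounds, with two arguments postponed to the Appendix. Section~\ref{sec:ex} constructs the extremal examples, and Section~\ref{sec:concl} concludes.

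\section{Model}\label{sec:model}

\paragraph*{Basic definitions}
The spaces $\XX$ and $\Ac$ are Polish, $0<T<\infty$, $1<p<\infty$, and $p'=p/(p-1)$. For a random variable $Z\ge0$, let $Z^*(s):=\inf\{z\ge0\mid\PP(Z>z)\le s\}$, $0<s\le1$, be its decreasing rearrangement. The Hardy operator $\Hh f(s):=s^{-1}\int_0^sf$ has norm $p$ on $L^{p'}(0,1)$. The conditional value-at-risk with tail probability $u$ is $\CVaR_u(Z):=\Hh Z^*(u)$.

\subsection{Martingale formulation and Markov mimics}

Fix a generator $G$ and an initial law $\nu$. As in \cite{IH}, a \emph{solution} consists of a filtered probability space, an adapted c\`adl\`ag process $x$ with $x_0\sim\nu$, and a progressively measurable process $\pi$ of probability measures on $\Ac$, such that
\[
f(x_t)-\int_0^t\!\!\int_\Ac Gf(x_s,a,s)\,\pi_s(\D a)\,\D s
\]
is a martingale for each $f$ in the domain of $G$. We denote the solution by $\pi$.

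\begin{assumption}\label{as:model}
For some $\lambda\in(0,\infty)$, one of the following holds.

\emph{(J)} For bounded Borel $f$, $Gf(x,a,t)=\int(f(x')-f(x))\,Q(\D x'\mid x,a,t)$, where $Q$ is a Borel kernel of total mass at most $\lambda$.

\emph{(D)} $\XX=\RR^d$, $\nu$ has a finite second moment, and for $f\in C_c^2(\RR^d)$,
\[
Gf(x,a,t)=\bigl(b(x,t)+\sigma(x,t)\beta(x,a,t)\bigr)\cdot\nabla f(x)+\tfrac12\operatorname{tr}\bigl(\sigma\sigma^\top(x,t)\nabla^2f(x)\bigr).
\]
The coefficients are Borel and $|\beta|^2\le\lambda$. Both $b$ and $\sigma$ are Lipschitz and of linear growth in $x$, uniformly in $t$.
\end{assumption}

In case (D), on an extension of the probability space there is a Brownian motion $w$ with
\begin{equation}\label{eq:sde}
\D x_t=b(x_t,t)\,\D t+\sigma(x_t,t)(\beta_t\,\D t+\D w_t),\qquad \beta_t:=\int\beta(x_t,a,t)\,\pi_t(\D a).
\end{equation}
The matrix $\sigma$ may be degenerate. In particular, (D) contains the controlled Brownian motion on a circle of \cite[Section 4]{IH}, since its embedding in the plane has linear coefficients.

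\begin{defn}
The marginals of a solution are $\mu_t(\D x\times\D a):=\EE[\delta_{x_t}(\D x)\pi_t(\D a)]$. Disintegrate them as $\mu_t^\XX(\D x)\mu_t(\D a\mid x)$, measurably in $(t,x)$. A bar denotes integration in $a$ against $\mu_t(\D a\mid x)$. The \emph{Markov mimic} is the process $\tx$ with initial law $\nu$ and generator $\bar G_t$. Its cost is
\[
\tY:=\int_0^T\bar c(\tx_t,t)\,\D t .
\]
\end{defn}

The martingale problem for $\bar G$ is well posed, by boundedness of the rates in case (J) and by Girsanov's theorem in case (D). Its solution is Markov, with transition operators denoted $P_{s,t}$. Moreover, $\tx_t$ has law $\mu^\XX_t$. In case (J), both curves of laws solve the forward equation for $\bar G$, which has a unique solution by Gr\"onwall's inequality. In case (D), we use \cite[Corollary 3.7]{BS}: the marginals of an It\^o process with integrable drift and covariance are those of a weak solution of the equation obtained by conditioning these coefficients on the current state.

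\subsection{Risk-aware objectives}

The cost rate $c$ is Borel and non-negative, and may include a discount factor. We write $Y=Y^\pi$, and note that $\EE\tY=\EE Y$. For the application to Problem~\eqref{eq:problem} we use the following condition.

\begin{assumption}\label{as:risk}
The risk function is law invariant, and there are $0<c_\rho\le C_\rho<\infty$ such that $c_\rho\|Z\|_p\le\rho(Z)\le C_\rho\|Z\|_p$ for all $Z\ge0$.
\end{assumption}

An example is the mean semi-deviation $\EE Z+\gamma\|(Z-\EE Z)_+\|_p$ with $0<\gamma\le1$, for which $c_\rho=\gamma$ and $C_\rho=2$ will do.

\section{Comparison with the Markov mimic}\label{sec:main}

\paragraph*{Hitting probabilities}
If the mimic concentrates the cost on few trajectories, it must reach the costly states with smaller probability than the original does. We begin by limiting this effect.

\begin{defn}
The \emph{hitting ratio} $\kappa(\pi)$ is the infimum of the numbers $\kappa\ge1$ such that
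\begin{equation}\label{eq:hit}
\PP(x_{t_i}\in S_i\text{ for some }i)\le\kappa\,\PP(\tx_{t_i}\in S_i\text{ for some }i)
\end{equation}
for all finite families of times $t_i\in[0,T]$ and Borel sets $S_i\subset\XX$.
\end{defn}

\begin{thm}\label{thm:hit}
There is an absolute constant $C$ such that every solution satisfies:

(\emph{i}) $\kappa(\pi)\le34+16\sqrt{\lambda T}$ under \emph{(J)} or \emph{(D)};

(\emph{ii}) $\kappa(\pi)\le C2^n$ under \emph{(J)} when $\XX$ has $n$ points, whatever the values of $\lambda$ and $T$.
\end{thm}

\paragraph*{Main results}
The first of the two main theorems bounds the risk of the mimic.

\begin{thm}\label{thm:risk}
Suppose Assumption~\ref{as:model} holds, and let $\pi$ be a solution.

(\emph{i}) Let $\kappa(\pi)\le\kappa<\infty$; in particular, $\kappa$ may be an applicable bound from Theorem~\ref{thm:hit}. Then
\begin{equation}\label{eq:lp}
\|\tY\|_p\le p^2\kappa^{1-1/p}\|Y\|_p .
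\end{equation}
For $0<u\le1/\kappa$ and $\Lambda:=\log(1/(\kappa u))$, also
\begin{equation}\label{eq:cvar}
\CVaR_u(\tY)\le\kappa\bigl(1+\Lambda+\tfrac12\Lambda^2\bigr)\CVaR_{\kappa u}(Y).
\end{equation}

(\emph{ii}) If \emph{(J)} holds, $\XX$ has $n$ points, and $Q$, $c$ and $\mu_t$ do not depend on $t$, then
\[
\|\tY\|_p\le2^{p-1}p^2(20n)^{1-1/p}\|Y\|_p .
\]
\end{thm}

The second shows that all three $L^p$ bounds have the right order.

\begin{thm}\label{thm:sharp}
There is a $c_p>0$ for which each of the following is realized by a problem and a solution with $0<\|Y\|_p<\infty$.

(\emph{i}) For $\lambda=1$ and any $T\ge4$, in each of the classes \emph{(J)} and \emph{(D)}: $\|\tY\|_p\ge c_p(\sqrt T)^{1-1/p}\|Y\|_p$.

(\emph{ii}) For any $n\ge3$, in class \emph{(J)} with $n$ states: $\|\tY\|_p\ge(2^n/12)^{1-1/p}\|Y\|_p$.

(\emph{iii}) For any $n\ge2$, in the setting of Theorem~\ref{thm:risk}(\emph{ii}): $\|\tY\|_p\ge c_pn^{1-1/p}\|Y\|_p$.

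\noindent In every case $\Ac$ is finite, $G$ does not depend on time, and $c$ is a continuous function of the state alone.
\end{thm}

\begin{cor}\label{cor:control}
Suppose Assumptions~\ref{as:model} and~\ref{as:risk} hold. Let $V$ be the value of Problem~\eqref{eq:problem}, and $V_{\mathrm M}$ its value over relaxed feedbacks in time and state. For every $K$,
\[
V\le V_{\mathrm M}\le(C_\rho/c_\rho)\,p^2\kappa^{1-1/p}\,V,
\]
where $\kappa$ is an applicable bound from Theorem~\ref{thm:hit}. For time-independent data on $n$ states and $K$ consisting of constant curves, the factor $p^2\kappa^{1-1/p}$ can be replaced by $2^{p-1}p^2(20n)^{1-1/p}$. For each such $\rho$, none of the three orders of growth can be improved.
\end{cor}

\begin{rem}
A non-negative terminal cost has the same law for $x$ and $\tx$, so including one increases the constant in \eqref{eq:lp} by at most $1$. The $L^p$ bound with $\kappa=C2^n$ extends to $T=\infty$ by monotone convergence. There is no reverse inequality: with one state, $c=a$, and an action in $\{0,1\}$ drawn once with mean $\epsilon$, we have $\tY=\epsilon T$ and $\|Y\|_p=\epsilon^{1/p}T$.
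\end{rem}

\paragraph*{Proofs of main results}
We first pass from hitting probabilities to risks. Let $W$ be the supremum of the conditional expectations of a bounded $Z\ge0$ along a countable, totally ordered family of $\sigma$-algebras. Doob's inequality $z\PP(W>z)\le\EE[Z;W>z]$ gives the classical bound \cite{BD}
\begin{equation}\label{eq:doob}
W^*\le\Hh Z^* .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:risk}(i)]
Let $Z\ge0$ be a bounded functional of $\tx$. Choose a bounded Borel $g\ge0$ with $g(t,\tx_t)=\EE[Z\mid\tx_t]$ for almost every $t$. Since the marginals agree,
\[
\EE[Z\tY]=\int_0^T\!\!\int g(t,x)c(x,a,t)\,\mu_t(\D x\times\D a)\,\D t\le\EE[YU],
\]
where $U$ is the Lebesgue essential supremum of $t\mapsto g(t,x_t)$. Sampling independent uniform times and using Fubini's theorem, we find a deterministic sequence $(t_i)$ such that, almost surely, $U=\sup_ig(t_i,x_{t_i})$ and $g(t_i,\tx_{t_i})=\EE[Z\mid\tx_{t_i}]$ for all $i$. Put $\tilde U:=\sup_ig(t_i,\tx_{t_i})$. By \eqref{eq:hit}, $\PP(U>z)\le\kappa\PP(\tilde U>z)$ for all $z$, so $U^*(s)\le\tilde U^*(s/\kappa)$.

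Let $\Ff_{\le t}$ and $\Ff_{\ge t}$ be the past and the future of $\tx$. The Markov property gives
\[
\EE[Z\mid\tx_{t_i}]=\EE\bigl[\EE[Z\mid\Ff_{\le t_i}]\bigm|\Ff_{\ge t_i}\bigr]
\le\EE\Bigl[\sup_j\EE[Z\mid\Ff_{\le t_j}]\Bigm|\Ff_{\ge t_i}\Bigr].
\]
Two applications of \eqref{eq:doob} yield $\tilde U^*\le\Hh^2Z^*$. By the rearrangement inequality,
\begin{equation}\label{eq:master}
\EE[Z\tY]\le\int_0^1Y^*(s)\,\Hh^2Z^*(s/\kappa)\,\D s .
\end{equation}
The inequalities of H\"older and Hardy bound the right side by $p^2\kappa^{1/p'}\|Y\|_p\|Z\|_{p'}$. This proves \eqref{eq:lp} by duality.

If $0\le Z\le1$ and $\EE Z=u$, then $\Hh Z^*(s)\le\min\{1,u/s\}$. Thus $\Hh^2Z^*(s)$ is at most $1$ for $s\le u$, and at most $(u/s)(1+\log(s/u))$ for $s>u$. Split the integral in \eqref{eq:master} at $\kappa u$, and use $Y^*(s)\le\CVaR_{\kappa u}(Y)$ for $s\ge\kappa u$. This gives
\[
\EE[Z\tY]\le\kappa u\bigl(1+\Lambda+\tfrac12\Lambda^2\bigr)\CVaR_{\kappa u}(Y).
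\]
The supremum of the left side over such $Z$ is $u\,\CVaR_u(\tY)$.
\end{proof}

Part (\emph{ii}) is proved in the Appendix. We turn to Theorem~\ref{thm:hit}. By adding times with empty target sets, we may suppose in \eqref{eq:hit} that $0=t_0<\dots<t_N=T$, and refine this grid at will. Define
\[
h_N:=\ind_{S_N},\qquad h_i:=\max\{\ind_{S_i},P_{t_i,t_{i+1}}h_{i+1}\},\qquad M_i:=h_i(\tx_{t_i}).
\]
Then $q:=\EE M_0$ is the hitting probability of the mimic. The sequence $M$ is a supermartingale in $[0,1]$, so $\EE M_i\le q$. It has zero drift on $\{M_i<1\}$. Conditioning on $\tx_{t_i}$ shows that
\[
\EE(M_{i+1}-M_i)^2\le\EE M_{i+1}^2-\EE M_i^2+2(\EE M_i-\EE M_{i+1}),
\]
and therefore
\begin{equation}\label{eq:energy}
\sum_{i<N}\EE(M_{i+1}-M_i)^2\le2q .
\end{equation}
The next lemma, also proved in the Appendix, carries this estimate over to the original process on short intervals. Put
\[
\Delta_i(x):=h_{i+1}(x_{t_{i+1}})-P_{t_i,t_{i+1}}h_{i+1}(x_{t_i}).
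\]

\begin{lem}\label{lem:block}
Under Assumption~\ref{as:model}, for $i<j$,
\[
\EE\max_{i<m\le j}\Bigl(\sum_{l=i}^{m-1}\Delta_l(x)\Bigr)^2\le8\bigl(1+\lambda(t_j-t_i)\bigr)\sum_{l=i}^{j-1}\EE\Delta_l(\tx)^2 .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:hit}(i)]
Divide $[0,T]$ into $B$ blocks of equal length, and add their endpoints to the grid. On a block $[t_i,t_j]$, let $W$ be the largest absolute value of the partial sums in Lemma~\ref{lem:block}. Since $h_l\ge P_{t_l,t_{l+1}}h_{l+1}$, we have $h_m(x_{t_m})\le h_i(x_{t_i})+W$ for $i\le m\le j$. A hit during the block thus implies
\[
1\le(h_i(x_{t_i})+W)^2\le2h_i(x_{t_i})+2W^2 .
\]
Now $\EE h_i(x_{t_i})=\EE M_i\le q$. Also $\Delta_l(\tx)$ is the conditionally centered increment of $M$, so $\sum_l\EE\Delta_l(\tx)^2\le2q$ by \eqref{eq:energy}. Summing over the blocks bounds the left side of \eqref{eq:hit} by $(2B+32+32\lambda T/B)q$. Take $B=\lceil4\sqrt{\lambda T}\,\rceil$.
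\end{proof}

For finite state spaces we surround the target by a moving set that is seldom entered. The expected number of entrances is determined by the marginals, and bounds the hitting probability of every control that has those marginals.

For an integrable real sequence $M_0,\dots,M_N$ and a bounded interval $I$, let
\[
D_{s,t}(I):=\sum_{i=s}^{t-1}\EE\int_I|M_{i+1}-v|\,\ind\{v\text{ lies between }M_i\text{ and }M_{i+1}\}\,\D v .
\]
This is additive in time and in $I$, and is at most $\frac12\sum_{i=s}^{t-1}\EE(M_{i+1}-M_i)^2$. Given numbers $d_i$, we say that step $i$ is a \emph{crossing} if $\ind\{M_i>d_i\}\ne\ind\{M_{i+1}>d_{i+1}\}$.

\begin{lem}\label{lem:barrier}
There are constants $R_k=O(2^k)$ with the following property. Let $I$ be a non-empty bounded open interval. Suppose that the law of each $M_i$, restricted to $I$, is carried by at most $k$ points, and that $\EE[M_{i+1}\mid M_i]=M_i$ on $\{M_i\in I\}$. Then there are deterministic $d_0,\dots,d_N\in I$ for which the expected number of crossings is at most
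\[
R_k\,D_{0,N}(I)/|I|^2 .
\]
\end{lem}

\begin{proof}
The statement is invariant under increasing affine maps, so let $I=(0,1)$ and write $D_{s,t}=D_{s,t}(I)$. If $k=0$, take $d_i=1/2$. A crossing then passes over all of $I$ and contributes at least $1/2$ to the integral defining $D$. Hence $R_0=2$ works.

Let $k\ge1$, $m:=8k^2$ and $\epsilon:=1/m$. For $1\le j<m$, define
\[
I_j:=((j-1)\epsilon,(j+1)\epsilon),\qquad
\psi_j(v):=\ind_{I_j}(v)\cos^2\frac{\pi(v-j\epsilon)}{2\epsilon},\qquad \Psi:=\sum_j\psi_j .
\]
Then $\Psi=1$ on $[\epsilon,1-\epsilon]$. Each $\psi\in\{\psi_1,\dots,\psi_{m-1},\Psi\}$ has a derivative that vanishes outside $I$ and is Lipschitz with constant $5m^2$. In particular $\EE[\psi'(M_i)(M_{i+1}-M_i)]=0$, and Taylor's formula with integral remainder gives
\begin{equation}\label{eq:stable}
|\EE\psi(M_t)-\EE\psi(M_s)|\le5m^2D_{s,t}\qquad(s\le t).
\end{equation}

We split $\{0,\dots,N\}$ into deterministic epochs, the first of which starts at $0$. If an epoch starts at $s$, choose $j$ maximizing $\EE\psi_j(M_s)$. If the maximum is zero, put $s':=s+1$. Otherwise let $s'$ be the first $t>s$ with $\EE\psi_j(M_t)=0$, or $N+1$ if there is none. The epoch is $\{s,\dots,s'-1\}$, and the next one starts at $s'$. All the $d_i$ will lie in $(\epsilon,1-\epsilon)$.

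\emph{Steps within an epoch.} If $s'=s+1$, there are no such steps, and we set $d_s=1/2$. Otherwise, at each time of the epoch, one of the at most $k$ values lies in $I_j$. Each of the possibly empty intervals
\[
J_1:=(\epsilon,(j-1)\epsilon),\qquad J_2:=((j+1)\epsilon,1-\epsilon)
\]
therefore contains at most $k-1$ values. Their lengths add up to at least $1-4\epsilon$, so a non-empty $J\in\{J_1,J_2\}$ satisfies
\[
\frac{D_{s,s'-1}(J)}{|J|^2}\le\frac{D_{s,s'-1}}{|J_1|^2+|J_2|^2}\le\frac{2D_{s,s'-1}}{(1-4\epsilon)^2}.
\]
By induction, we can choose $d_s,\dots,d_{s'-1}\in J$ so that the expected number of crossings within the epoch is at most $2(1-4\epsilon)^{-2}R_{k-1}D_{s,s'-1}$.

\emph{The step between two epochs.} Suppose $s'\le N$, and put $\delta:=5m^2D_{s,s'}$. The definition of $s'$ and \eqref{eq:stable} give $\EE\psi_j(M_s)\le\delta$. By the choice of $j$, $\EE\Psi(M_s)\le(m-1)\delta$. Applying \eqref{eq:stable} again,
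\[
\PP(M_t\in[\epsilon,1-\epsilon])\le\EE\Psi(M_t)\le m\delta\qquad\text{for }t=s'-1,s'.
\]
If neither $M_{s'-1}$ nor $M_{s'}$ lies in $[\epsilon,1-\epsilon]$, a crossing must pass over this whole interval. It then contributes at least $(1-2\epsilon)^2/2\ge1/4$ to the integral defining $D$. The probability of a crossing at this step is thus at most $2m\delta+4D_{s,s'}\le11m^3D_{s,s'}$.

Summing over the epochs, we may take
\[
R_k=2\Bigl(1-\frac1{2k^2}\Bigr)^{-2}R_{k-1}+11(8k^2)^3 .
\]
Both $\prod_k(1-1/(2k^2))^{-2}$ and $\sum_kk^62^{-k}$ are finite, so $2^{-k}R_k$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hit}(ii)]
Refine the grid to have mesh at most $\eta$. This changes neither probability in \eqref{eq:hit}. Apply Lemma~\ref{lem:barrier} to $M_i=h_i(\tx_{t_i})$, with $I=(1/2,1)$ and $k=n$. By \eqref{eq:energy}, $D_{0,N}(I)\le q$. The sets $B_i:=\{h_i>d_i\}$ contain $S_i$, and
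\[
\nu(B_0)+\sum_{i<N}\PP(\tx_{t_i}\notin B_i,\ \tx_{t_{i+1}}\in B_{i+1})\le(2+4R_n)q .
\]
The same expression with $x$ in place of $\tx$ bounds the hitting probability of $x$.

To compare the two expressions, let $\phi:\XX^2\to[0,1]$ and $s<t$. The martingale property gives
\[
\EE\phi(x_s,x_t)=\EE\phi(x_s,x_s)+\EE\int_s^t\!\!\int G[\phi(x_s,\cdot)](x_r,a,r)\,\pi_r(\D a)\,\D r .
\]
The integrand has absolute value at most $\lambda$, and $\PP(x_r\ne x_s)\le\lambda(r-s)$. Replacing $\phi(x_s,\cdot)$ by $\phi(x_r,\cdot)$ therefore changes the right side by at most $\lambda^2(t-s)^2$. The result depends only on $\mu$. The same applies to $\tx$, so the two expressions differ by at most $2\lambda^2T\eta$. Letting $\eta\to0$, we obtain
\begin{equation}\label{eq:kR}
\kappa(\pi)\le2+4R_n ,
\end{equation}
which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:control}]
The mimic of an admissible solution is admissible, so the upper bounds follow from Theorem~\ref{thm:risk}. For sharpness, take a solution from Theorem~\ref{thm:sharp} and let $K=\{\mu\}$. An admissible feedback in time and state agrees almost everywhere with $\mu_t(\D a\mid x)$. By well-posedness, its cost has the law of $\tY$. Hence $V_{\mathrm M}\ge c_\rho\|\tY\|_p$, while $V\le C_\rho\|Y\|_p$.
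\end{proof}

\section{Extremal examples}\label{sec:ex}

This section proves Theorem~\ref{thm:sharp}. Each example uses the following consequence of H\"older's inequality and $\EE\tY=\EE Y$:
\begin{equation}\label{eq:lower}
\|\tY\|_p\ge\EE Y\cdot\PP(\tY>0)^{-1/p'} .
\end{equation}

\paragraph*{A diffusion on a circle}
On a circle of length $T$, let $\D x_t=a_t\,\D t+\D w_t$, with $\Ac=\{-1,1\}$ and $x_0$ uniform. Let $c\ge0$ be continuous, supported on an arc of length one, and of integral one. The control chooses a direction by an independent fair coin and keeps it. Then $\mu_t$ is a product of uniform laws, $\EE Y=1$, and the mimic is a Brownian motion. The expected range of Brownian motion up to time $T$ is at most $2\sqrt T$, so
\[
\PP(\tY>0)\le(1+2\sqrt T)/T\le3/\sqrt T .
\]
To bound $Y$, consider the direction $a=1$; the other is symmetric. The function
\[
\varphi'(x):=\int_0^\infty2\E^{-2s}\bigl(c(x-s)-1/T\bigr)\,\D s
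\]
has integral zero over the circle and is at least $-1/T$. Its primitive $\varphi$ is therefore periodic, with oscillation at most one. Since $\varphi'+\frac12\varphi''=c-1/T$, It\^o's formula gives $\EE[\int_t^Tc(x_s)\,\D s\mid\Ff_t]\le2$. Iterating this bound yields $\EE Y^m\le m!\,2^m$ for integers $m\ge1$. Now \eqref{eq:lower} proves part (\emph{i}) for class (D).

\paragraph*{A stationary chain}
Let $n\ge2$, $T\ge n^2$, $\XX=\{0,\dots,n-1\}$, $\Ac=\{-1,1\}$ and $c=\ind_{\{n-1\}}$. An interior state $x$ jumps to $x+a$ at rate one. State $n-1$ jumps to $n-2$ at rate one, and state $0$ jumps to $1$ at rate $1/T$. The control points away from the endpoint visited last. The state-action pair runs around a cycle of mean duration $T+2n-3$, and we start it in stationarity. Thus $\EE Y=T/(T+2n-3)\ge1/2$.

The cost $Y$ is dominated by a sum of $1+\Pi$ independent standard exponential variables, where $\Pi$ is an independent Poisson variable of mean one. Hence $\|Y\|_p$ is bounded in terms of $p$ alone.

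In the interior, the mimic is a symmetric random walk. It starts away from $0$ with probability at most $2/n$. Its expected number of departures from $0$ is at most one, and each reaches $n-1$ before returning with probability $1/(n-1)$. So $\PP(\tY>0)\le4/n$, and \eqref{eq:lower} proves part (\emph{iii}). Taking $n=\lfloor\sqrt T\rfloor$ proves part (\emph{i}) for class (J).

\paragraph*{A path of length $2^k$ on $k+2$ states}
In the last example, the loss was governed by the length of the path. Time-dependent marginals allow the same state to serve at many positions along a much longer path.

Let $k=n-2\ge1$, and take
\[
\XX=\Ac=\{0,\dots,k+1\},\qquad Gf(x,a)=f(a)-f(x),\qquad c=\ind_{\{0\}}.
\]
The process jumps at rate one to the state named by the action.

\emph{The schedule.} Put $r:=4^k$, $m:=r^{k+1}$ and $N:=\sum_{x\in\XX}r^x$. Place $r^x$ labeled particles at each state $x$. The $m$ particles at $k+1$ are \emph{fresh}, and the others are \emph{used}. A fresh particle becomes used on arrival at $0$. A \emph{swap} $(x,x')$ moves one fresh particle from $x$ to $x'$, and one used particle from $x'$ to $x$. For distinct $x,x'\notin\{1,\dots,j\}$, define lists of swaps by
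\begin{align*}
E_0(x,x')&:\quad r\text{ repetitions of the swap }(x,x');\\
E_j(x,x')&:\quad r\text{ repetitions of }\bigl[E_{j-1}(x,j),\text{ then }E_{j-1}(j,x')\bigr].
\end{align*}
Suppose that the states $1,\dots,j$ hold only used particles, that $x$ holds at least $r^{j+1}$ fresh ones, and that $x'$ either is $0$ or holds at least $r^{j+1}$ used ones. Then $E_j(x,x')$ can be carried out. It moves $r^{j+1}$ fresh particles from $x$ to $x'$, and leaves only used particles in $1,\dots,j$. This follows by induction, since each repetition first fills $j$ with fresh particles and then passes all of them to $x'$.

We carry out $E_k(k+1,0)$. Each initially fresh particle enters $0$ exactly once, and no other particle enters $0$.

\emph{The control.} Give each swap a time slot, of length $L^2$ if it involves state $0$, and of length $L$ otherwise. Let $T$ be the total length. Choose one of the $N$ particles uniformly, and let $x_0$ be its initial position. During each slot, let the action be the position of that particle after the corresponding swap.

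We let $L\to\infty$ with $k$ fixed. At the end of any slot, the process is off schedule with probability at most $\E^{-L}$. State $0$ holds a single particle, which leaves at the next swap involving $0$. Thus $Y/L^2$ is bounded, and converges in law to the indicator that the chosen particle was initially fresh. Consequently,
\begin{equation}\label{eq:Ylim}
\EE Y/L^2\to m/N,\qquad\|Y\|_p/L^2\to(m/N)^{1/p}.
\end{equation}

\emph{The mimic.} At time $s$ into the slot of a swap $(x,x')$, the probability flux in each direction between $x$ and $x'$ is $\E^{-s}(1/N+O(\E^{-L}))$. Every other flux is $\E^{-s}O(\E^{-L})$, and each state $z$ has probability $r^z/N+O(\E^{-L})$. Change time in each slot to $1-\E^{-s}$. The rates of the mimic then converge to those of the following chain. Each swap $(x,x')$ lasts one unit of time, during which the only jumps are $x\to x'$ at rate $r^{-x}$ and $x'\to x$ at rate $r^{-x'}$. The probability that the mimic visits $0$ converges to the corresponding probability $q$ for this chain. We claim that
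\begin{equation}\label{eq:q}
q<3\cdot2^{-k}m/N .
\end{equation}

The limiting chain has the constant marginals $r^z/N$. Let $\theta_z(t)$ be the probability that it has visited $0$ by time $t$, given that it is at $z$ at time $t$. Then $\theta_0\equiv1$, and $\theta_z(0)=0$ for $z\ne0$. During a swap $(x,x')$, put $g:=\theta_{x'}-\theta_x$. The forward equation reads
\[
r^x\dot\theta_x=g,\qquad r^{x'}\dot\theta_{x'}=-g\quad\text{if }x'\ne0,
\]
with the other coordinates constant. Let $J$ be the integral of $g$ over the swaps with $x'=0$. Then $Nq=1+J$. The quantity $\sum_{z\ge1}r^z\theta_z^2$ starts at zero and stays non-negative. Its derivative is $-2g^2$ if $x'\ne0$, and $2g-2g^2$ if $x'=0$. Hence
\begin{equation}\label{eq:diss}
\int g^2\,\D t\le J .
\end{equation}

Within an execution of $E_j(x,x')$, give each swap an address $\omega\in\{0,1\}^j$. From level $j$ downwards, the address records whether the swap belongs to the first or the second sublist. Each address occurs $r^{j+1}$ times. State $x$ takes part exactly at address $0\cdots0$, and $x'$ exactly at address $1\cdots1$. Let $F_\omega$ be the integral of $g$ over the swaps of this execution with address $\omega$. We show by induction that
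\begin{equation}\label{eq:spread}
\max_{\omega,\omega'}|F_\omega-F_{\omega'}|\le(2^j-1)r^j .
\end{equation}
For $j=0$ there is only one address. For $j\ge1$, summing the induction hypothesis over the $r$ repetitions shows that two integrals whose addresses have the same first digit differ by at most $(2^{j-1}-1)r^j$. Moreover, $F_{10\cdots0}-F_{01\cdots1}$ is the total change of $r^j\theta_j$, so its absolute value is at most $r^j$. The triangle inequality gives \eqref{eq:spread}.

For the whole schedule, $F_{1\cdots1}=J$, and the bound in \eqref{eq:spread} is at most $2^kr^k=2^{-k}m$. Each address occupies $m$ units of time. By the Cauchy--Schwarz inequality and \eqref{eq:diss},
\[
2^k(J-2^{-k}m)_+^2\le\sum_\omega F_\omega^2\le m\int g^2\,\D t\le mJ .
\]
Writing $J=\zeta2^{-k}m$, we get $(\zeta-1)_+^2\le\zeta$, so $\zeta\le(3+\sqrt5)/2<2.7$. Since $2^{-k}m\ge8$, it follows that $1+J<3\cdot2^{-k}m$. This is \eqref{eq:q}.

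By \eqref{eq:lower}, \eqref{eq:Ylim} and \eqref{eq:q}, for large $L$ we have $\|\tY\|_p\ge(2^k/3)^{1/p'}\|Y\|_p$. As $2^k/3=2^n/12$, this proves part (\emph{ii}) and completes the proof of Theorem~\ref{thm:sharp}. \qed

\begin{rem}
In the limit, the normalized cost $Y/L^2$ equals one with probability $m/N\ge1-4^{-k}$, whereas the mimic pays nothing with probability at least $1-3\cdot2^{-k}$. Sampling at the ends of the slots shows that $\kappa(\pi)\ge2^n/12$ for large $L$. By \eqref{eq:kR}, any constants for which Lemma~\ref{lem:barrier} holds satisfy $R_n\ge2^n/48-1/2$ for $n\ge3$. The order of growth in that lemma is therefore optimal too.
\end{rem}

\section{Conclusions}\label{sec:concl}

In the classes considered here, the Markov control minimizes the $L^p$ norm of the cost among all controls with its marginals, up to a factor that does not depend on the cost rate or the action space. That factor has order $(1+\sqrt{\lambda T})^{1-1/p}$ in terms of the horizon, and $2^{n(1-1/p)}$ in terms of the number of states. For stationary data and marginals it has order $n^{1-1/p}$. These are also the largest gains that the cost augmentation of \cite{IH} can bring under marginal constraints, for risk functions comparable to the $L^p$ norm.

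We have not optimized the constants, and do not claim that the dependence on $p$, or the logarithmic factor in \eqref{eq:cvar}, is best possible. The exponential example uses $2^{O(n^2)}$ swaps, and the optimal joint dependence on $n$ and $\lambda T$ remains open. Control of the diffusion coefficient is not covered by our results.

\appendix
\section{Proofs and auxiliary results}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Write $\ell:=t_j-t_i$ and $\Ee:=\sum_{l=i}^{j-1}\EE\Delta_l(\tx)^2$. We decompose the partial sums of $\Delta_l(x)$ into a martingale with terminal second moment $\Ee$, and a drift whose total variation has $L^2$ norm at most $2\sqrt{\lambda\ell\Ee}$. By Doob's inequality, the left side of the lemma is then at most
\[
4(1+\sqrt{\lambda\ell})^2\Ee\le8(1+\lambda\ell)\Ee .
\]
On each interval $[t_l,t_{l+1}]$, put $f_t:=P_{t,t_{l+1}}h_{l+1}$, so that $\Delta_l(x)$ is the increment of $f_t(x_t)$.

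\emph{Case (J).} The function $f$ is bounded and Borel, is Lipschitz in $t$, and solves $\partial_tf_t+\bar G_tf_t=0$ in integrated form. By Dynkin's formula, $f_t(x_t)$ has drift
\[
\int Gf_t(x_t,a,t)\,\pi_t(\D a)-\bar G_tf_t(x_t).
\]
Its martingale part has predictable quadratic variation with density
\[
\Gamma_t:=\int\!\!\int(f_t(x')-f_t(x_t))^2\,Q(\D x'\mid x_t,a,t)\,\pi_t(\D a).
\]
Let $\bar\Gamma_t$ be the same expression with $\mu_t(\D a\mid x_t)$ in place of $\pi_t$. The expectations of $\Gamma_t$ and $\bar\Gamma_t$ are equal and depend only on $\mu$. For the mimic the drift vanishes, and hence
\[
\EE\int_{t_i}^{t_j}\Gamma_t\,\D t=\EE\int_{t_i}^{t_j}\bar\Gamma_t\,\D t=\Ee .
\]
By the Cauchy--Schwarz inequality, the drift has absolute value at most $\sqrt{\lambda\Gamma_t}+\sqrt{\lambda\bar\Gamma_t}$. A second application, in time, gives the required bound.

\emph{Case (D).} In \eqref{eq:sde}, put $w^0_t:=w_t+\int_0^t\beta_s\,\D s$. By Girsanov's theorem and pathwise uniqueness for the equation with $\beta=0$, the laws of $(x,w^0)$ under any two solutions are equivalent.

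First work with the mimic, in the completed filtration generated by $\tx_0$ and $w^0$. The process $\tx$ is Markov in this filtration. Martingale representation, which is preserved by the Girsanov transformation, gives a predictable functional $\xi$ with
\begin{equation}\label{eq:repr}
f_t(\tx_t)-f_{t_l}(\tx_{t_l})=\int_{t_l}^t\xi_s\cdot\bigl(\D w^0_s-\bar\beta(\tx_s,s)\,\D s\bigr)
\end{equation}
almost surely, for each $t\in[t_l,t_{l+1}]$.

For almost every $t$, the variable $|\xi_t|^2$ is almost surely both the left and the right derivative of the quadratic variation of this martingale. Quadratic variation over an interval is determined by the values $f_s(\tx_s)$ on that interval. Thus $|\xi_t|^2$ is measurable with respect to both the completed past and the completed future of $\tx$ at time $t$. By the Markov property, it equals its conditional expectation given $\tx_t$. Hence $|\xi_t|^2=\gamma(t,\tx_t)$ almost everywhere, for some Borel $\gamma$.

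By equivalence of the laws, this identity and \eqref{eq:repr} also hold along the original solution. There they give
\[
\Delta_l(x)=\int_{t_l}^{t_{l+1}}\xi_t\cdot\D w_t+\int_{t_l}^{t_{l+1}}\xi_t\cdot\bigl(\beta_t-\bar\beta(x_t,t)\bigr)\,\D t
\]
and
\[
\EE\int_{t_i}^{t_j}|\xi_t|^2\,\D t=\int_{t_i}^{t_j}\!\!\int\gamma(t,x)\,\mu_t^\XX(\D x)\,\D t=\Ee .
\]
Since $|\beta_t-\bar\beta|\le2\sqrt\lambda$, this is the required decomposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}(ii)]
Discard the states of zero probability. The mimic is a stationary chain with invariant law $\nu$, and we extend it to all $t\ge0$. We may assume $\|Y\|_p<\infty$, in which case $\bar c$ and $\tY$ are bounded.

Let $S\subset\XX$ be non-empty, and let $q$ be the probability that $\tx$ visits $S$ in $[0,T]$. We first show that
\begin{equation}\label{eq:stat}
\PP(x\text{ visits }S\text{ in }[0,T])\le20nq .
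\end{equation}
Let $\tau$ be the time at which $\tx$ first enters $S$, and put $h(z):=\EE_z\E^{-\tau/T}$. Then $h=1$ on $S$, and $\bar Gh=h/T$ off $S$. By stationarity, $\int h\,\D\nu\le q\sum_{j\ge0}\E^{-j}\le2q$. Let $F(z,z')$ be the expected number of jumps from $z$ to $z'$ per unit time, which is the same for $x$ and $\tx$. Invariance of $\nu$ gives
\[
\sum_{z,z'}F(z,z')(h(z')-h(z))^2=2\int(1-h)\bar Gh\,\D\nu\le4q/T .
\]
The values of $h$ divide $[1/2,1]$ into at most $n$ gaps, whose lengths satisfy $\sum_j\delta_j^2\ge1/(4n)$. If $F_j$ is the total upward flux across gap $j$, the last display implies $\sum_jF_j\delta_j^2\le4q/T$. Hence $TF_j\le16nq$ for some $j$. To visit $S$, the process $h(x_t)$ must start above this gap or jump across it. The first event has probability at most $\nu(h>1/2)\le4q$, and the second at most $TF_j$. This proves \eqref{eq:stat}.

Now put $v(z):=\EE_z[\tY^{p-1}]$. By the Markov property and equality of the marginals,
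\[
\EE\tY^p=p\,\EE\int_0^T\bar c(\tx_t)\Bigl(\int_t^T\bar c(\tx_s)\,\D s\Bigr)^{p-1}\D t
\le p\,\EE\int_0^T\bar c(\tx_t)v(\tx_t)\,\D t\le p\,\EE\Bigl[Y\sup_{t\le T}v(x_t)\Bigr].
\]
For $t\le T$, the variable $v(\tx_t)$ is at most the conditional expectation of $(\int_0^{2T}\bar c(\tx_s)\,\D s)^{p-1}$ given the past of $\tx$ at time $t$. Apply \eqref{eq:stat} to the superlevel sets of $v$, and then use Doob's inequality and stationarity:
\[
\Bigl\|\sup_{t\le T}v(x_t)\Bigr\|_{p'}\le(20n)^{1/p'}\Bigl\|\sup_{t\le T}v(\tx_t)\Bigr\|_{p'}\le(20n)^{1/p'}p\,\bigl(2\|\tY\|_p\bigr)^{p-1}.
\]
H\"older's inequality completes the proof.
\end{proof}

\end{document}
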